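\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\title{A short proof of the increment properties \\ of a fractional Brownian motion \\ after two Lamperti transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Hurst exponent of a delampertized fractional Brownian motion can be estimated from the absolute moments of a Lamperti transform $Z$ of this process. Garcin founded this method on a theorem which determines when $Z$ has stationary increments and gives the moments of these increments, both exactly and at small scales. We give a shorter proof of the whole theorem, in which one triangle inequality replaces the asymptotic expansion of the variance and no case distinction is needed. We also prove his companion theorem, by which the method identifies the true parameters. The original argument for it needs a variable observation window, whereas ours works on any fixed window.
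\end{abstract}

\section{Introduction}

Let $X$ be a fractional Brownian motion (fBm) of Hurst exponent $H\in(0,1)$ and volatility $\sigma>0$~\cite{MvN}. This centred Gaussian process is characterized by
\begin{equation}\label{eq:Cov}
\E[X_tX_s]=\frac{\sigma^2}{2}\left(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\right).
\end{equation}
The transforms of Lamperti~\cite{Lamperti,FBA} exchange self-similarity and stationarity. For $\theta,\theta'>0$ and $H'\in(0,1)$, they lead from $X$ to a delampertized fBm $Y$, and from $Y$ to a new self-similar process $Z$:
$$Y_t=e^{-H\theta t}X_{e^{\theta t}}\quad(t\in\mathbb R),\qquad\qquad Z_t=t^{H'}Y_{\ln(t)/\theta'}\quad(t>0),\qquad Z_0=0.$$

In the adapted absolute-moment (AAM) method of Garcin~\cite{Garcin}, one observes $Y$ and adjusts $(H',\theta')$ until the increments of $Z$ scale like those of an fBm of exponent $H'$. The main theorem of~\cite{Garcin}, which is Theorem~\ref{th:Main} below, describes these increments. Its original proof expands their variance through a chain of asymptotic equivalents. It then settles stationarity in two cases, $H'\neq H$ and $H'=H$, the second of which uses a further limit at large times. We know of no other proof. More recent work on the Lamperti transform of processes with non-stationary increments is concerned with other models and estimators~\cite{SV,WP}.

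Small increments have also been studied for general self-similar Gaussian processes. The closest result is Lemma~3.1 of Harnett and Nualart~\cite{HN}, which also proceeds from the covariance. In our notation it assumes $H\leq H'$, and it treats $H<1/2$ and $H\geq 1/2$ separately. Skorniakov~\cite{Skorniakov} obtains small-scale limits of such processes, taking the asymptotic form of the variance as a hypothesis.

The expansions in~\cite{Garcin,HN} meet the same obstacle. For an increment of duration $\tau$, they produce terms of order $\tau$, which are not negligible against $\tau^{2H}$ when $H\geq 1/2$ and must be shown to cancel. We avoid this by splitting the increment itself and estimating its norm. An error of order $\tau$ is then compared with $\tau^H$, and it is negligible for every $H<1$. The resulting estimate gives the two equalities $H'=H$ and $\theta'=\theta$ at once, as well as the asymptotic moments.

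The splitting freezes a smooth weight over a short interval. This is a standard device for power variations, as in the work of Corcuera, Nualart and Woerner~\cite{CNW}. From~\cite{Garcin} we keep the representation~\eqref{eq:Z} below, the use of the increment starting at the origin, and the final passage through Gaussian moments and a Riemann sum. No result of these papers is assumed.

We first fix the notation, then state and discuss the two theorems, and give the complete proofs in two appendices.

\section{Absolute moments of the transformed process}

This section starts with the fBm, continues with the increments of $Z$, and ends with the consequence for the AAM method.

\subsection{Basic case}

Write $\|U\|=\E[U^2]^{1/2}$. Equation~\eqref{eq:Cov} gives
\begin{equation}\label{eq:Norm}
X_0=0,\qquad \|X_t-X_s\|=\sigma|t-s|^H.
\end{equation}
Fix a window $[t_a,t_b]$ with $0<t_a<t_b$. For an integer $N\geq1$, we call $\tau=(t_b-t_a)/N$ a \emph{scale} and set $t_i=t_a+(i-1)\tau$. The absolute moment of order $k>0$ of a process $S$ is
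$$M_{k,N,t_a,t_b}(S)=\frac1N\sum_{i=1}^N|S_{t_{i+1}}-S_{t_i}|^k.$$
For the fBm, its expectation is exactly $A(\sigma,k)\tau^{kH}$, where
$$A(\sigma,k)=\E\left[|X_1|^k\right]=\frac{2^{k/2}\Gamma\left(\frac{k+1}{2}\right)}{\Gamma\left(\frac12\right)}\sigma^k.$$

\subsection{Stationarity and scaling of the increments}

Put $r=\theta/\theta'$ and $h=H'-rH$. Inserting the definition of $Y$ into that of $Z$, we find, for $t>0$,
\begin{equation}\label{eq:Z}
Z_t=t^hX_{t^r},\qquad \|Z_t\|=\sigma t^{H'}.
\end{equation}
For $0<s<t$, we also set
\begin{equation}\label{eq:V}
V(s,t)=t^{2H'}+s^{2H'}-(st)^h\left(t^{2rH}+s^{2rH}-(t^r-s^r)^{2H}\right).
\end{equation}

\begin{thm}[Garcin]\label{th:Main}
Let $H,H'\in(0,1)$ and $\theta,\theta'>0$. The increments of $X$ and of $Y$ are stationary. Those of $Z$ are stationary if and only if $(H',\theta')=(H,\theta)$. For all $k>0$, $N\geq1$ and $0<t_a<t_b$,
\begin{equation}\label{eq:Exact}
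\E\left[M_{k,N,t_a,t_b}(Z)\right]=\frac{A(\sigma,k)}{N}\sum_{i=1}^NV(t_i,t_{i+1})^{k/2},
\end{equation}
and, as $N\to+\infty$,
\begin{equation}\label{eq:Asympt}
\E\left[M_{k,N,t_a,t_b}(Z)\right]\sim A(\sigma,k)\,r^{kH}(t_b-t_a)^{kH-1}N^{-kH}\int_{t_a}^{t_b}t^{k(H'-H)}\,dt.
\end{equation}
\end{thm}

Appendix~\ref{sec:ProofMain} contains the proof.

With $c=k(H'-H)+1$, the integral in~\eqref{eq:Asympt} equals $(t_b^c-t_a^c)/c$, which is the form given in~\cite{Garcin}. When $c=0$, this quotient is undefined and the integral equals $\ln(t_b/t_a)$.

The central estimate of the proof uses nothing about $X$ beyond~\eqref{eq:Norm}. Thus the criterion for $Z$ and formula~\eqref{eq:Asympt} also hold, with $\E[|X_1|^k]$ in place of $A(\sigma,k)$, for any $H$-self-similar process $X$ with stationary increments, provided that $k\geq1$ and $0<\E[|X_1|^k]<\infty$. One only has to read $\|\cdot\|$ as the $L^k$ norm and $\sigma$ as $\|X_1\|$.

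\subsection{Identification in the AAM method}

Keep the window fixed and let $m(\tau)=\E[M_{2,N,t_a,t_b}(Z)]$. Let $\mathcal S$ be a finite set of scales, with smallest element $\tau_0$. We require at least three scales, since two parameters are to be fitted. The theoretical objective function of the AAM method is
$$f_{\mathcal S}(H',\theta')=|\hat H-H'|+|\hat\alpha-1|,$$
where $(\hat H,\hat\alpha)$ comes from the least-squares fit of $\ln(m(\tau)/m(\tau_0))$ by $2\hat H(\ln(\tau/\tau_0))^{\hat\alpha}$ over $\tau\in\mathcal S\setminus\{\tau_0\}$. Theorem~2 of~\cite{Garcin} is the equivalence of (a) and (c) in the next statement.

\begin{thm}\label{th:Ident}
On any fixed window, the following are equivalent:
\begin{itemize}
\item[(a)] $(H',\theta')$ minimizes $f_{\mathcal S}$ for every $\mathcal S$;
\item[(b)] $m(\tau)/\tau^{2H'}$ takes one and the same value at infinitely many scales;
\item[(c)] $(H',\theta')=(H,\theta)$.
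\end{itemize}
\end{thm}

Appendix~\ref{sec:ProofIdent} contains the proof.

Its last step has to differ from the original one. After obtaining $H'=H$, the argument of~\cite{Garcin} compares $N=1$ with $N\to+\infty$, arrives at
\begin{equation}\label{eq:TwoScales}
V(t_a,t_b)=r^{2H}(t_b-t_a)^{2H},
\end{equation}
and states that this requires $r=1$. That inference fails on a fixed window. For $[t_a,t_b]=[1,4]$ and $r=2$, the left side of~\eqref{eq:TwoScales} minus the right side is
$$(15/2)^{2H}-6^{2H}-(1-4^{-H})(64^H-1).$$
This quantity is $2H\ln(5/4)+O(H^2)>0$ for small $H$ and equals $-2$ at $H=1/2$, so it vanishes for some $H\in(0,1/2)$. We use instead the term of order $\tau^2$ in $m(\tau)$, whose coefficient is a positive multiple of $1-r^2$.

\section{Conclusion}

After two Lamperti transforms, an fBm is only modified by a smooth weight and a smooth change of time. By the triangle inequality, a short increment of the resulting process has a norm equivalent to $\sigma(\theta/\theta')^H\tau^H$ at time 1, whereas this norm is $\sigma\tau^{H'}$ at time 0. Comparing the two gives the criterion for stationary increments, and averaging the same estimate over a window gives the asymptotic moments. A second-order term is needed only to identify $\theta$ from the expected moments on a single window.

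\appendix

\section{Proof of Theorem~\ref{th:Main}}\label{sec:ProofMain}

\begin{proof}
The centred Gaussian processes $(X_{c+t}-X_c)_t$ and $(\lambda^{-H}X_{\lambda t})_t$ both have covariance~\eqref{eq:Cov}, hence the law of $X$. The first fact says that $X$ has stationary increments. The second, with $\lambda=e^{\theta c}$, shows that $(Y_{c+t})_t$ has the law of $Y$, so $Y$ and its increments are stationary. We turn to $Z$.
\begin{itemize}
\item For $s<t$ in a fixed compact interval of $(0,+\infty)$, write
$$Z_t-Z_s=s^h\left(X_{t^r}-X_{s^r}\right)+\left(t^h-s^h\right)X_{t^r}.$$
By~\eqref{eq:Norm}, the first term has norm $\sigma s^h(t^r-s^r)^H$ and the second has norm $O(t-s)$. The triangle inequality gives, as $t-s\to0$,
\begin{equation}\label{eq:Key}
\frac{\|Z_t-Z_s\|}{(t-s)^H}=\sigma s^h\left(\frac{t^r-s^r}{t-s}\right)^{H}+O\left((t-s)^{1-H}\right)=\sigma r^Hs^{H'-H}+o(1).
\end{equation}
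The errors are uniform, because powers are $C^1$ on the interval.

\item If $Z$ has stationary increments,\footnote{Stationarity on $(0,+\infty)$ suffices, since $\|Z_{s+\tau}-Z_s\|\to\sigma\tau^{H'}$ as $s\to0$, by~\eqref{eq:Z} and the triangle inequality.} then~\eqref{eq:Z} and~\eqref{eq:Key} give, as $\tau\to0$,
$$\sigma\tau^{H'}=\|Z_\tau-Z_0\|=\|Z_{1+\tau}-Z_1\|\sim\sigma r^H\tau^H.$$
Hence $H'=H$ and $r=1$. Conversely, these equalities give $Z=X$.

\item The increments of $Z$ are centred Gaussian variables, so
$$\E\left[M_{k,N,t_a,t_b}(Z)\right]=\frac{A(\sigma,k)}{N}\sum_{i=1}^N\left(\frac{\|Z_{t_{i+1}}-Z_{t_i}\|}{\sigma}\right)^k.$$
This is~\eqref{eq:Exact}, because by~\eqref{eq:Cov} and~\eqref{eq:Z},
$$\|Z_t-Z_s\|^2=\|Z_t\|^2+\|Z_s\|^2-2(st)^h\E[X_{t^r}X_{s^r}]=\sigma^2V(s,t).$$
By~\eqref{eq:Key}, the $i$th summand is $(r\tau)^{kH}\big(t_i^{k(H'-H)}+o(1)\big)$, uniformly in $i$. Convergence of the Riemann sums of $t^{k(H'-H)}$ on $[t_a,t_b]$ now gives~\eqref{eq:Asympt}.\qedhere
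\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{th:Ident}}\label{sec:ProofIdent}

\begin{proof}
Assume (c). Then $m(\tau)=\sigma^2\tau^{2H}$, and $(\hat H,\hat\alpha)=(H,1)$ is the unique exact fit on each $\mathcal S$. So (a) holds, and the minimum of every $f_{\mathcal S}$ is zero.

Assume (a). Then the fit is $(H',1)$ on any three scales $\tau_0<\tau_1<\tau_2$. For $j=1,2$, put $x_j=\ln(\tau_j/\tau_0)$ and $e_j=\ln(m(\tau_j)/m(\tau_0))-2H'x_j$. The normal equations read
$$x_1e_1+x_2e_2=0,\qquad x_1e_1\ln x_1+x_2e_2\ln x_2=0.$$
As $0<x_1<x_2$, they force $e_1=e_2=0$. Thus $m(\tau)/\tau^{2H'}$ is the same at any three scales, which gives (b).

Assume (b). By~\eqref{eq:Asympt} with $k=2$, the ratio $m(\tau)/\tau^{2H}$ has a finite positive limit. Hence $H'=H$, the limit is $\sigma^2r^{2H}$, and $m(\tau)=\sigma^2(r\tau)^{2H}$ at infinitely many scales. For $s$ and $t=s+\tau$ in the window, let $u=\frac12\ln(t/s)=O(\tau)$. Since $t^p-s^p=2(st)^{p/2}\sinh(pu)$ for $p=1$ and $p=r$, definition~\eqref{eq:V} with $H'=H$ rearranges as
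$$V(s,t)=\left(\tau\,\frac{\sinh(ru)}{\sinh u}\right)^{2H}+\left(t^{(1-r)H}-s^{(1-r)H}\right)\left(t^{(1+r)H}-s^{(1+r)H}\right).$$
The first term is $(r\tau)^{2H}+O(\tau^{2+2H})$, because $\sinh(ru)/\sinh u=r+O(u^2)$. The second, divided by $\tau^2$, is a product of two difference quotients and tends uniformly to $(1-r^2)H^2s^{2H-2}$. Averaging as in~\eqref{eq:Exact}, we obtain
$$\frac{m(\tau)-\sigma^2(r\tau)^{2H}}{\tau^2}\ \underset{N\to+\infty}{\longrightarrow}\ (1-r^2)\,\frac{\sigma^2H^2}{t_b-t_a}\int_{t_a}^{t_b}s^{2H-2}\,ds.$$
The left side vanishes for infinitely many $N$, so $r=1$ and (c) holds.
\end{proof}

\end{document}
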